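# The Limiting Accuracy of Optimally Whitened Bayesian Synthetic Likelihood is Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian synthetic likelihood (BSL) replaces an intractable likelihood by a Gaussian density for a vector of summary statistics. Whitening BSL (wBSL) lowers its simulation cost by decorrelating the summaries at one parameter value and shrinking the correlations that remain. Its accuracy depends on the whitening matrix, and Priddle et al. (2019) asked for an automatic way to choose the best one. We show that the accuracy of the best choice cannot be computed in the high-dimensional limit. Our summaries are independent replicates of a Gaussian vector whose covariance is linear in two parameters. All moments are known exactly, and whitening takes place at the true parameter. As the number of replicates grows, the smallest expected total variation distance between the completely shrunk wBSL posterior and the exact posterior converges. We prove that no algorithm approximates this limit, for all such models, to within a certain absolute constant. The same holds for Kullback–Leibler divergence at any fixed nonzero amount of shrinkage. Moreover, near-optimal whitening can require mixing independent replicates, in groups whose size has no computable bound. The proof is a reduction from a constraint satisfaction form of the theorem MIP* = RE.

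## 1 Introduction

Many scientific models are easy to simulate but have likelihoods that cannot be evaluated. Likelihood-free methods fit them by comparing observed and simulated summary statistics. Bayesian synthetic likelihood (BSL; Wood, 2010; Price et al., 2018) makes the comparison through a Gaussian density, whose moments are estimated afresh at each parameter value.

Most of the cost of BSL comes from the covariance matrix. An et al. (2019) reduce it with a sparse precision estimate, and Ong et al. (2018) with the shrinkage estimator of Warton (2008). Frazier et al. (2019) study a misspecified covariance when the number $d$ of summaries is fixed. Priddle et al. (2019) argue that a diagonal covariance needs of order $d$ simulations per iteration, against $d^2$ for a full one. Their whitening BSL (wBSL) therefore decorrelates the summaries at a pilot value before shrinking. Priddle and Drovandi (2020) carry the idea over to semi-parametric BSL.

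A whitening matrix is determined only up to rotation, and the rotation matters. Of the five choices in Kessy et al. (2018), those based on principal components gave the best posteriors in the experiments of Priddle et al. (2019). That paper ends by proposing an automatic search for the transformation that loses the least accuracy.

Here we show that the high-dimensional form of this problem is algorithmically unsolvable. We consider $m$ independent replicates of a Gaussian model with two covariance parameters, with exact moments and a perfect pilot value. From any Turing machine we construct such a model. As $m\to\infty$, its best attainable posterior error is at most $t_0$ if the machine halts and at least $t_1>t_0$ if it does not. The constants do not depend on the machine. Error is measured in total variation under complete shrinkage, or in Kullback–Leibler divergence under any fixed nonzero amount of shrinkage. With one parameter, by contrast, a single eigendecomposition makes wBSL exact in these models. The cause is that a rotation which mixes independent replicates can retain more information than any rotation which treats them separately.

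Choosing the rotation is a problem of joint approximate diagonalisation. Such problems arise in common principal components (Flury, 1984), source separation (Cardoso and Souloumiac, 1996) and the search for a nearest normal matrix (Ruhe, 1987). Guarantees are available for matrices that nearly commute (He and Kressner, 2022; Bansil and Kachkovskiy, 2026). In quantum estimation, Conlon et al. (2026) prove that deciding whether a measurement can retain all Fisher information is NP-hard.

The closest precedent that we know is due to Gangbo et al. (2022), building on Haagerup and Musat (2015) and Musat and Rørdam (2020). They show that optimal couplings of matrix tuples can require arbitrarily large auxiliary algebras, and need not be approximable in finite dimensions. Our source of undecidability is MIP* = RE (Ji et al., 2020), as refined by Dong et al. (2024) and Culf and Mastel (2025). The new step is to encode their constraint systems, with a constant gap, in the diagonalisation of just two real symmetric matrices, and then in the error of a posterior distribution.

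Section 2 describes wBSL and derives its limiting error. Section 3 states the main result, and Section 4 presents the models behind it. Section 5 gives consequences for the choice of whitening method, and Section 6 discusses limitations. Proofs are in the appendices.

## 2 Bayesian Synthetic Likelihood

Let the summary vector have mean $\mu(\theta)$ and covariance $\Sigma(\theta)$, and let $s_y\in\mathbb R^d$ be its observed value. With exact moments, the BSL posterior is
$$\pi(\theta)\propto p(\theta)\,\mathcal N(s_y\mid\mu(\theta),\Sigma(\theta)).$$
A whitening matrix at the pilot value $\theta^0$ satisfies $W\Sigma(\theta^0)W^\top=I$. For a shrinkage level $\gamma\in[0,1]$, the wBSL posterior is
$$\pi_{W,\gamma}(\theta)\propto p(\theta)\,\mathcal N\big(Ws_y\mid W\mu(\theta),\ \gamma W\Sigma(\theta)W^\top+(1-\gamma)\operatorname{diag}\{W\Sigma(\theta)W^\top\}\big).$$
Complete shrinkage is $\gamma=0$, and $\gamma=1$ returns $\pi$.

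We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $[X,Y]=XY-YX$. All projections are orthogonal.

**Assumption 1.** *The summary vector consists of $m$ independent replicates from $\mathcal N(0,I_k+\theta_1A+\theta_2B)$, so that $d=km$. The real symmetric matrices $A$ and $B$ satisfy*
$$\|A\|,\|B\|\le 1/4,\qquad \operatorname{tr}A^2=\operatorname{tr}B^2>0,\qquad \operatorname{tr}AB=0 .$$
*The prior is uniform on $[-1,1]^2$.*

**Assumption 2.** *The data are generated at $\theta=0$, the pilot value is $\theta^0=0$, and all moments are exact. The whitening matrix may depend on $A$, $B$ and $m$, but not on $s_y$.*

Under these assumptions $\pi$ is the exact posterior, the eigenvalues of $\Sigma(\theta)$ lie in $[1/2,3/2]$, and the whitening matrices are the orthogonal matrices of order $d$. The trace conditions make the Fisher information at zero a multiple of the identity.

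Throughout, the loss $\mathcal L_m(W)$ is one of
$$\mathbb E\,\mathrm{tv}(\pi,\pi_{W,0})\qquad\text{or}\qquad \mathbb E\,\mathrm{KL}(\pi\,\|\,\pi_{W,\gamma})\quad\text{with }\gamma\in[0,1)\text{ fixed},\tag{1}$$
where the expectation is over $s_y$. Total variation is the criterion of Priddle et al. (2019).

Put $A_m=A\otimes I_m$, $B_m=B\otimes I_m$ and $\Lambda=m\operatorname{tr}A^2$. If $W$ has rows $w_i^\top$, define
$$R(W)=\frac1\Lambda\sum_{i=1}^d u_iu_i^\top,\qquad u_i=(w_i^\top A_mw_i,\ w_i^\top B_mw_i)^\top .$$
This $2\times2$ matrix is the Fisher information of the diagonal likelihood relative to that of the full one, and $0\preceq R(W)\preceq I$. It determines the limiting loss.

For total variation, let $\mathcal N_\lambda$ be the bivariate normal law with standard margins and correlation $\sqrt{1-\lambda}$, and set
$$\Psi(\lambda_1,\lambda_2)=\mathrm{tv}\big(\mathcal N_{\lambda_1}\otimes\mathcal N_{\lambda_2},\ \mathcal N(0,I_4)\big).$$
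For Kullback–Leibler divergence, set $\Psi(\lambda_1,\lambda_2)=\psi_\gamma(\lambda_1)+\psi_\gamma(\lambda_2)$, where
$$\psi_\gamma(\lambda)=-\tfrac12\log\{\gamma^2+(1-\gamma^2)\lambda\}-\gamma(1-\gamma)(1-\lambda).$$
We write $\Psi(R)$ for the value at the eigenvalues of $R$.

**Theorem 1.** *Under Assumptions 1 and 2, if $R(W_m)\to R$ as $m\to\infty$, then $\mathcal L_m(W_m)\to\Psi(R)$. Moreover, the optimal limiting loss exists and satisfies*
$$\mathcal L^*(A,B):=\lim_{m\to\infty}\inf_W\mathcal L_m(W)=\inf_{m}\inf_W\Psi(R(W)).$$

The proof, a local asymptotic normality argument, is in Appendix A.

## 3 Optimal whitening

A loss at or above $\mathcal L^*(A,B)$ is the asymptotic price of using wBSL, however well the whitening matrix is chosen. Our main result is that this price cannot be calculated from the model.

**Theorem 2.** *There is an algorithm that converts any Turing machine into rational matrices $A,B$ satisfying Assumption 1, with the following property. For each loss in (1) there are constants $t_0<t_1$, depending only on that loss, such that under Assumption 2:*

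1. *if the machine halts, then $\mathcal L^*(A,B)\le t_0$;*
2. *if it does not halt, then $\mathcal L^*(A,B)\ge t_1$.*

*Hence no algorithm approximates $\mathcal L^*(A,B)$ to within $(t_1-t_0)/3$ for all such inputs. The entries of $A$ and $B$ belong to a fixed finite set, and each row of $\Sigma(\theta)$ has at most nine nonzero entries.*

The dimension $k$ of one replicate depends on the machine. The number of parameters, the conditioning and the sparsity do not. Theorem 2 is deduced in Appendix B from the following statement about information, which is proved in Appendix C.

**Theorem 3.** *For every $\eta\in(0,1/2]$ there are rational constants $\kappa_-<\kappa_+$ and a computable map from Turing machines to pairs $(A,B)$, of the form described in Theorem 2, such that:*

1. *if the machine halts, then for some $m$ and all $\lambda_1,\lambda_2\ge\eta$ with $\lambda_1+\lambda_2\le\kappa_+$, there is an orthogonal $W$ with $R(W)\succeq\operatorname{diag}(\lambda_1,\lambda_2)$;*
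2. *if it does not halt, then $\operatorname{tr}R(W)\le\kappa_-$ for all $m$ and all orthogonal $W$.*

Part 1 lets us divide the retained information between the two parameters. This freedom is what allows us to treat total variation, for which an equal division is not known to be best.

## 4 Examples

Two simple models show where the difficulty begins. The third is the model used in Theorem 3.

### 4.1 A one-parameter model

Suppose each replicate has covariance $I+\theta A$. Rotating it to an eigenbasis of $A$ makes the covariance diagonal for every $\theta$. Then wBSL is exact at every shrinkage level. Two is therefore the smallest number of parameters for which Theorem 2 can hold in linear covariance models.

### 4.2 A bivariate model

Let
$$\sigma_x=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \sigma_z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},$$
and take $A=\sigma_x/4$ and $B=\sigma_z/4$. Every combination $A\cos\phi+B\sin\phi$ has norm $1/4$. Hence $|u_i|\le1/4$ and $\operatorname{tr}R(W)\le1$ for all $W$.

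This bound is attained in many ways. For any real projection $T$ of order $m$, the matrices $\sigma_x\otimes(I-T)$ and $\sigma_z\otimes T$ commute. A common eigenbasis gives
$$R(W)=\operatorname{diag}(1-m^{-1}\operatorname{tr}T,\ m^{-1}\operatorname{tr}T).$$
Linear combinations of replicates in the range of $T$ are used to learn $\theta_2$, and those in its kernel to learn $\theta_1$. Thus the whitening matrices that maximise $\operatorname{tr}R(W)$ can carry an arbitrary projection.

### 4.3 Models that encode constraints

We now couple eight copies of this model, so that the retained information depends on how their projections are related.

Let $X_1,\dots,X_5$ be signed permutation matrices of order $k_0$. Appendix C obtains them from the Turing machine. With $m$ replicates, put $\nu=k_0m$ and also write $X_t$ for $X_t\otimes I_m$. For projections $T_1,\dots,T_8$ of order $\nu$, define
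$$\begin{aligned}\mathcal E(T)={}&\sum_{a=1}^7\|T_a-T_8\|_F^2+\sum_{a=1}^4\|T_a-X_aT_{a+1}X_a^\top\|_F^2\\&+\|T_5+X_5T_6X_5^\top+X_5^2T_7(X_5^2)^\top-I\|_F^2 .\end{aligned}\tag{2}$$
Expanding with $T_a^2=T_a$ gives
$$\mathcal E(T)=\nu+\sum_{a=1}^8\alpha_a\operatorname{tr}T_a-2\sum_{(a,b)\in\mathcal G}\epsilon_{ab}\operatorname{tr}(T_aX_{ab}T_bX_{ab}^\top).\tag{3}$$
Here the $\alpha_a$ are fixed integers, and the graph $\mathcal G$ has fourteen distinct edges:

| $(a,b)$ | $X_{ab}$ | $\epsilon_{ab}$ |
|---|---|---|
| $(a,8)$, $a\le7$ | $I$ | $+1$ |
| $(a,a+1)$, $a\le4$ | $X_a$ | $+1$ |
| $(5,6)$, $(6,7)$ | $X_5$ | $-1$ |
| $(5,7)$ | $X_5^2$ | $-1$ |

We use (3) to define $\mathcal E$ for all Hermitian $0\preceq T_a\preceq I$. It is affine in each argument separately, so its minimum is attained at projections.

One replicate takes values in $H_0\oplus H_1\oplus\dots\oplus H_8$, where
$$H_0=(\mathbb R^2\otimes\mathbb R^{rk_0})\oplus\mathbb R^{r'k_0},\qquad H_a=\mathbb R^2\otimes\mathbb R^{k_0}\quad(1\le a\le8).$$
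We call the copies of $\mathbb R^2$ in $H_0$ the *free planes*, and $\mathbb R^{r'k_0}$ the *scalar part*. Let $E_{ij}$ denote the $2\times2$ matrix units, and define the following matrices.

- $D$ equals $aI$ on $H_a$, for $0\le a\le8$.
- $(A_0,B_0)$ equals $(0,\beta I)$ on the scalar part and $(\sigma_x\otimes I,\sigma_z\otimes I)$ elsewhere.
- $K$ is antisymmetric. For $(a,b)\in\mathcal G$, its block $K_{ab}=-K_{ba}^\top$ is $E_{12}\otimes X_{ab}$ if $\epsilon_{ab}=1$ and $E_{11}\otimes X_{ab}$ if $\epsilon_{ab}=-1$. Its other blocks vanish.
- $G$ vanishes on $H_0$ and equals $g_a\sigma_z\otimes I$ on $H_a$, where $g_a=-(\alpha_a+\deg_{\mathcal G}a)/2$.

For a large integer $L$, the model is
$$A=LD+A_0,\qquad B=B_0+[D,K]+L^{-2}G.\tag{4}$$
These matrices are symmetric, $\operatorname{tr}AB=0$, and
$$\operatorname{tr}A^2=k_0(408L^2+16+2r),$$
$$\operatorname{tr}B^2=k_0\Big\{2\sum_{a=1}^8(1+L^{-2}g_a)^2+2\sum_{\mathcal G}(a-b)^2+2r+r'\beta^2\Big\}.$$
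The two traces agree when $r'\beta^2$ equals a rational number $p/p'$ that depends only on $L$ and is positive for large $L$. We take $r'=pp'$ and $\beta=1/p'$. Dividing $A$ and $B$ by a common integer that depends only on $L$ then gives Assumption 1, without changing $R(W)$. Since $\mathcal G$ has maximum degree seven, each row of $\Sigma(\theta)$ has at most nine nonzero entries.

The term $LD$ keeps the blocks almost separate, so that each carries a projection as in Section 4.2. Appendix C shows that, at order $L^{-2}$, the information lost is an increasing affine function of $\mathcal E(T)$. The free planes serve to divide the information between the parameters.

## 5 Whitening method choice and group size

A natural way to whiten replicated summaries is to optimise over a manageable group of replicates, and apply the result group by group. No computable rule for the group size makes this nearly optimal in all models.

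**Corollary 1.** *Fix a loss in (1), and let $g$ be any computable function from rational pairs satisfying Assumption 1 to positive integers. Under Assumption 2, there is such a pair with $\mathcal L^*(A,B)\le t_0$ for which*
$$\liminf_{m\to\infty}\mathcal L_m(W_m)\ge t_1$$
*whenever each $W_m$ acts separately on groups of at most $g(A,B)$ replicates.*

In particular, independence of the replicates does not justify whitening them separately. The gain comes from systems of equations that projections can satisfy although zeros and ones cannot, a phenomenon that goes back to Kochen and Specker (1967).

The construction also settles the corresponding question in matrix analysis. For a unitary $W$, let $\operatorname{off}(W)$ be the sum of the squared moduli of the off-diagonal entries of $WA_mW^*$ and $WB_mW^*$. For orthogonal $W$, under Assumption 1,
$$\operatorname{off}(W)=\Lambda\{2-\operatorname{tr}R(W)\}.\tag{5}$$
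The minimum over unitary $W$ is the squared Frobenius distance from $(A+iB)\otimes I_m$ to the normal matrices.

**Corollary 2.** *There is an absolute constant $\varepsilon>0$ such that no algorithm, given rational symmetric $k\times k$ matrices $A,B$ of norm at most $1/4$, approximates*
$$\lim_{m\to\infty}(km)^{-1}\min_W\operatorname{off}(W)$$
*to within $\varepsilon$. This holds whether $W$ ranges over orthogonal or unitary matrices.*

## 6 Discussion

The best limiting accuracy of wBSL is uncomputable even for sparse, well-conditioned Gaussian models with two parameters. The obstacle is not Monte Carlo error or a poor pilot value, since both are absent from our setting.

The result has limits. For a given finite dimension, exhaustive search can approximate the best whitening matrix. What no algorithm can do in general is predict the accuracy available as the dimension grows, or bound the group size needed to approach it. The gap $t_1-t_0$ produced by our proof is small, and we have not evaluated it. The models are also designed to be difficult, so the result is consistent with the good performance of principal component whitening in applications.

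It remains open how large the gap can be, and whether the total variation statement extends to partial shrinkage. It would also be useful to identify classes of covariance models in which the optimal limiting loss can be computed.

## Appendix A: Proof of Theorem 1

**Expansion of the likelihood.** Put $z=W_ms_y\sim\mathcal N(0,I)$ and $h=(\Lambda/2)^{1/2}\theta$. The wBSL covariance is $I+F$, where $F=\theta_1F_1+\theta_2F_2$, $\|F_j\|\le1/4$, and
$$\Lambda^{-1}(\operatorname{tr}F_jF_l)_{j,l}=J_m:=\gamma^2I+(1-\gamma^2)R(W_m).$$
Thus $\|F\|\le1/2$ and $\|F\|_F^2=2h^\top J_mh$. With $\varphi(x)=\log(1+x)+(1+x)^{-1}-1$, the log likelihood ratio against $\theta=0$ is
$$\ell(h)=-\tfrac12\operatorname{tr}\varphi(F)+\tfrac12\sum_{j\ge1}(-1)^{j-1}(z^\top F^jz-\operatorname{tr}F^j).$$
On $[-1/2,1/2]$ we have $cx^2\le\varphi(x)\le Cx^2$ and $\varphi(x)=x^2/2+O(|x|^3)$.

Expand $F^j$ into $2^j$ words $F_w$ in $F_1,F_2$. Each has $\|F_w\|_F\le4^{1-j}\Lambda^{1/2}$. The $L^4$ norm of a centred Gaussian quadratic form is at most a constant times the Frobenius norm of its matrix. Hence
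$$\xi=\Lambda^{-1/2}\sum_w|z^\top F_wz-\operatorname{tr}F_w|,$$
summed over all nonempty words, is bounded in $L^4$ uniformly in $m$. The series in $\ell(h)$ is at most $\xi|h|$ in absolute value, and
$$\big|\ell(h)-h^\top\Delta+\tfrac12h^\top J_mh\big|\le C\Lambda^{-1/2}(\xi|h|^2+|h|^3),\tag{6}$$
where $\Delta_j=(2\Lambda)^{-1/2}(z^\top F_jz-\operatorname{tr}F_j)$.

The exact likelihood is the case $\gamma=1$. Denote its log ratio by $\ell^0$ and its score by $\Delta^0$, and enlarge $\xi$ to cover both cases. Every linear combination of $\Delta^0$ and $\Delta$ is a centred Gaussian quadratic form whose matrix has norm $O(\Lambda^{-1/2})$. So the pair is asymptotically normal, with
$$\operatorname{Var}\Delta^0=I,\qquad\operatorname{Var}\Delta\to J:=\lim J_m,\qquad\operatorname{Cov}(\Delta^0,\Delta)\to\gamma I+(1-\gamma)R.$$

**Nonsingular $J$.** For large $m$, both log ratios lie between $-C|h|^2-\xi|h|$ and $-c|h|^2+\xi|h|$. By (6) and dominated convergence, each divergence between the posteriors differs by $o(1)$ from the same divergence between $\mathcal N(\Delta^0,I)$ and $\mathcal N(J^{-1}\Delta,J^{-1})$. This holds uniformly on events where $\xi$ is bounded.

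The same bounds place both normalising constants between $ce^{-\xi}$ and $Ce^{C\xi^2}$, and give $\int|h|^2\,d\pi\le C(1+\xi^2)$. The Kullback–Leibler divergence is therefore at most $C(1+\xi^2)$, and is uniformly integrable. Total variation is bounded. Thus the expectations converge.

Now work in an eigenbasis of $R$, where the two coordinates are independent in the limit. For an eigenvalue $\lambda$, put $j=\gamma^2+(1-\gamma^2)\lambda$ and $\rho=\gamma+(1-\gamma)\lambda$. The difference of posterior means has variance $1+1/j-2\rho/j$. This coordinate contributes expected Kullback–Leibler divergence
$$\tfrac12\{j-1-\log j+j(1+1/j-2\rho/j)\}=j-\rho-\tfrac12\log j=\psi_\gamma(\lambda).$$

When $\gamma=0$, the difference of means is $U\sim\mathcal N(0,1/\lambda-1)$. After centring at the wBSL mean, the two posteriors are $\mathcal N(U,1)$ and $\mathcal N(0,1/\lambda)$. Expected total variation is the distance between the resulting joint laws of $U$ and the centred parameter, taken over both coordinates. In each coordinate these laws have the same margins, and correlations $\sqrt{1-\lambda}$ and $0$. They coincide if $\lambda=1$. Standardising gives $\Psi(R)$.

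**Singular $J$.** Here $\gamma=0$. If $Rv=0$ with $v\neq0$, then $v^\top\Delta\to0$ in probability. By (6), any fixed ball and any fixed number of its disjoint translates along $v$ have asymptotically equal mass under $\pi_{W_m,0}$. The mass of the ball therefore tends to zero in probability, whereas the exact posterior is tight. Hence $\mathrm{tv}\to1$, and $\mathrm{KL}\ge-\log(1-\mathrm{tv}^2)\to\infty$. Both limits equal $\Psi(R)$.

**The optimal limit.** The function $\Psi$ is continuous from $[0,1]^2$ to $[0,\infty]$. Passing to subsequences along which $R(W_m)$ converges shows that
$$\liminf_m\inf_W\mathcal L_m(W)\ge\inf_{m,W}\Psi(R(W)).$$
Conversely, fix $W$ for $m_0$ replicates. Apply it to $\lfloor m/m_0\rfloor$ groups and leave the remaining replicates unchanged. Then $R(W_m)\to R(W)$, which gives the matching bound on the upper limit. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

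**Properties of $\Psi$.** The function $\psi_\gamma$ is convex, with $\psi_\gamma'\le-(1-\gamma)^2/2<0$.

For total variation, $\Psi$ is symmetric and nonincreasing in each argument. To see this, replace each coordinate $x$ of the $j$th pair by $a_jx+(1-a_j^2)^{1/2}x'$, where $a_j\in[0,1]$ and the $x'$ are independent standard normals. This preserves $\mathcal N(0,I_4)$, multiplies the $j$th correlation by $a_j^2$, and cannot increase total variation.

If $a_1,a_2<1$, this transition has an everywhere positive density, so it strictly reduces the distance between distinct laws. Consequently, every $\lambda\ne(1,1)$ has points $\lambda'\ge\lambda$ in $[0,1]^2$, arbitrarily close to it, with $\Psi(\lambda')<\Psi(\lambda)$.

Also, $\Psi=1$ when $\min(\lambda_1,\lambda_2)=0$, while $\Psi(1/2,1/2)<1$. By continuity there is an absolute $\eta\in(0,1/2]$ such that
$$\Psi(\lambda)\le\Psi(1/2,1/2)\quad\Longrightarrow\quad\lambda_1,\lambda_2\ge\eta.$$

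**Proof of Theorem 2.** Apply Theorem 3 with this $\eta$. Diagonalising $A$ gives $\operatorname{tr}R\ge1$, and always $R\preceq I$. Hence $1\le\kappa_-<\kappa_+\le2$. Set
$$t_1=\min\{\Psi(\lambda):\lambda\in[0,1]^2,\ \lambda_1+\lambda_2\le\kappa_-\}.$$
If the machine does not halt, Theorem 1 gives $\mathcal L^*\ge t_1$.

The minimum is attained at some $\lambda$ with $\lambda_1,\lambda_2\ge\eta$. For total variation this follows from the choice of $\eta$. For Kullback–Leibler divergence, convexity gives $\lambda_1=\lambda_2=\kappa_-/2$. In both cases we can choose $\lambda'\ge\lambda$ in $[0,1]^2$ with
$$\lambda_1'+\lambda_2'\le\kappa_+,\qquad t_0:=\Psi(\lambda')<t_1.$$
If the machine halts, some $W$ has $R(W)\succeq\operatorname{diag}(\lambda')$. Monotonicity and Theorem 1 give $\mathcal L^*\le t_0$.

An approximation to within $(t_1-t_0)/3$, compared with a fixed rational number near $(t_0+t_1)/2$, would decide the halting problem. ∎

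**Proof of Corollary 1.** Consider the statement that $\operatorname{tr}R(W)>\kappa_-$ for some $m\le g(A,B)$ and some orthogonal $W$. It is decidable (Tarski, 1951), and it is false for every non-halting machine. It must therefore also be false for some halting machine.

For that machine $\mathcal L^*\le t_0$. If $W_m$ acts separately on groups of size at most $g(A,B)$, then $R(W_m)$ is a weighted average over the groups. Hence $\operatorname{tr}R(W_m)\le\kappa_-$, and Theorem 1 gives the result along every convergent subsequence. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 2

In this appendix, $c$, $C$ and the constants in $O(\cdot)$ are absolute.

### C.1 An undecidable problem

An instance of 1-in-3-SAT is a list of $M$ triples of Boolean variables, with repetitions allowed. Write the $i$th triple as $(v(i,0),v(i,1),v(i,2))$. An assignment satisfies it if exactly one position is true.

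A *strategy* of dimension $m$ specifies a projection $P_v\in\mathbb C^{m\times m}$ for each variable. For each triple it also specifies projections summing to $I$, indexed by the satisfying assignments of that triple. Let $P_{i,v}$ be the sum of those for which $v$ is true. The *failure probability* is the average of $m^{-1}\|P_v-P_{i,v}\|_F^2$ over a uniform triple $i$ and a uniform variable $v$ in it. These are the synchronous strategies of the constraint–variable game.

We use the following case of the main theorem of Culf and Mastel (2025, Theorem 4.14), which covers every NP-complete Boolean constraint language.

> There are a constant $\varepsilon_0>0$ and a computable map from Turing machines to instances of 1-in-3-SAT with the following property. The infimum of the failure probability, over all finite-dimensional strategies, is zero if the machine halts and at least $\varepsilon_0$ otherwise.

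Their instances are succinct and weighted. We write them out in full and represent the rational weights by repetition. Normalised matrix traces suffice, since they approximate all finite-dimensional tracial states.

For projections $P=(P_v)$ of order $m$, put
$$\omega(P)=\frac1{Mm}\sum_{i=1}^M\|P_{v(i,0)}+P_{v(i,1)}+P_{v(i,2)}-I\|_F^2 .$$
The next lemma is a standard rounding argument (compare Kim et al., 2018).

**Lemma 1.** *If the machine halts, real projections can make $\omega(P)$ arbitrarily small. Otherwise $\omega(P)\ge c\varepsilon_0^2$ for complex projections of every order.*

*Proof.* Every strategy has $\sum_jP_{i,v(i,j)}=I$. Hence $\omega(P)$ is at most a constant times its failure probability. Replacing complex matrices by their real representations of order $2m$ preserves $\omega$. This proves the first claim.

For the second, write $\|X\|_2=m^{-1/2}\|X\|_F$. Let $P_1,P_2,P_3$ be the projections of one triple, and put $S=P_1+P_2+P_3-I$ and $\delta=\|S\|_2\le2$. Then
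$$\|P_1P_2\|_2^2+\|P_1P_3\|_2^2=m^{-1}\operatorname{tr}(P_1S)\le\delta.$$

Suppose the three variables are distinct. The matrix $(I-P_1)P_2(I-P_1)$ is within $2\sqrt\delta$ of $P_2$. Rounding its eigenvalues to $\{0,1\}$ gives a nearest projection $P_2'$, which is orthogonal to $P_1$ and within $4\sqrt\delta$ of $P_2$. The choice $(P_1,P_2',I-P_1-P_2')$ fails on this triple with probability at most $C\delta$.

If exactly two variables coincide, say the first two, then $\|P_1\|_2\le\sqrt\delta$ and $\|P_3-I\|_2\le\delta+2\sqrt\delta$. The only satisfying assignment then fails with probability at most $C\delta$. If all three coincide, then $\delta\ge1$ and the bound is trivial. Averaging over triples gives $\varepsilon_0\le C\omega(P)^{1/2}$. ∎

### C.2 Reduction to five matrices

We next compress an instance into $X_1,\dots,X_5$ while keeping a constant gap. The use of permutations that expand on pairs, together with a diagonal matrix, follows an idea from the construction of quantum expanders (Hastings and Harrow, 2009).

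Let $\mathcal S=\{1,\dots,M\}\times\mathbb Z_3$ be the set of positions. Choose $l$ with $2^l>3M$ and a prime $q$ with $2^l<q<2^{l+1}$. Let $\mathcal X=\mathbb F_q\cup\{\infty\}$, and fix a bijection $\iota:\mathcal X\to\{0,\dots,q\}$.

Choose $f:\mathcal S\times\mathcal X\to\{\pm1\}$ so that the rows $f(s,\cdot)$ are distinct nonconstant rows of the Sylvester–Hadamard matrix of order $2^l$, padded with ones. Let $\varsigma$ be a permutation of $\mathcal S$ whose cycles are the sets of positions holding the same variable.

On $\mathbb R^{\mathcal S\times\mathcal X}$, of dimension $k_0=3M(q+1)$, put $X_3=\operatorname{diag}(f)$. The other four matrices are the permutations
$$\begin{aligned}X_1&:(s,x)\mapsto(s,x+1),&X_2&:(s,x)\mapsto(s,-1/x),\\X_4&:(s,x)\mapsto(\varsigma^{\iota(x)}s,x),\qquad&X_5&:((i,j),x)\mapsto((i,j+1),x).\end{aligned}$$

The first two come from the generators $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ of $\mathrm{SL}_2(\mathbb F_q)$. By Selberg's theorem, the corresponding Cayley graphs have a spectral gap that is uniform in $q$ (Lubotzky, 1994, Section 4.4). Thus, on any transitive $\mathrm{SL}_2(\mathbb F_q)$-set, a matrix-valued function $\phi$ with average $\bar\phi$ satisfies
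$$\sum_o\|\phi(o)-\bar\phi\|_F^2\le C\sum_{g}\sum_o\|\phi(go)-\phi(o)\|_F^2,\tag{7}$$
where $g$ runs over the two generators. This follows by lifting each entry of $\phi$ to the group.

**Lemma 2.** *For real projections $P$ of order $m$, there are real projections $T_a$ with $\mathcal E(T)=\nu\,\omega(P)$. Conversely, all Hermitian $0\preceq T_a\preceq I$ satisfy $\mathcal E(T)\ge c\nu\min_P\omega(P)$, where the minimum is over complex projections of order $m$.*

*Proof.* For the first claim, take every $T_a$ equal to $\bigoplus_{s,x}P_{v(s)}$. This commutes with $X_1,\dots,X_4$, and the last term of (2) equals $\nu\omega(P)$.

For the converse we may assume that the $T_a$ are projections. Put $\delta^2=\mathcal E(T)$ and $S=T_8$. The triangle inequality gives
$$\|S-X_tSX_t^\top\|_F\le3\delta\quad(t\le4),\qquad\Big\|\sum_{j=0}^2X_5^jS(X_5^j)^\top-I\Big\|_F\le4\delta.\tag{8}$$

View $S$ as an array of $m\times m$ blocks $S(s,x;s',x')$. For fixed $s,s'$, the group has two orbits on the pairs $(x,x')$, namely $x=x'$ and $x\ne x'$. Let $S'$ be obtained by averaging over each orbit. By (7), $\|S-S'\|_F\le C\delta$, and hence $\|S'-X_3S'X_3\|_F\le C\delta$.

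Conjugation by $X_3$ multiplies a block by $f(s,x)f(s',x')$. Except on the orbits with $s=s'$ and $x=x'$, this sign is negative on at least $1/12$ of the orbit:

- If $x=x'$ and $s\neq s'$, the two rows differ in $2^{l-1}\ge(q+1)/4$ places.
- On an orbit with $x\ne x'$, at least $(q+1)/4$ values of $x$ have $f(s,x)=-1$. For each, at least $(q-1)/2\ge q/3$ values $x'\ne x$ have $f(s',x')=1$.

Since $S'$ is constant on orbits, it lies within $C\delta$ of its block-diagonal part. That part has the form $S''=\bigoplus_{s,x}U_s$, with Hermitian $U_s$.

Let $\bar U_v$ be the average of $U_s$ over the positions holding $v$. A cycle of $\varsigma$ has length $t\le q+1$, so each residue modulo $t$ occurs at least $(q+1)/(2t)$ times in $\{0,\dots,q\}$. Therefore
$$C\delta^2\ge\|S''-X_4S''X_4^\top\|_F^2=\sum_s\sum_{j=0}^q\|U_{\varsigma^js}-U_s\|_F^2\ge(q+1)\sum_s\|U_s-\bar U_{v(s)}\|_F^2.$$
Thus $\bigoplus_{s,x}\bar U_{v(s)}$ is within $C\delta$ of the projection $S$.

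Round the eigenvalues of each $\bar U_v$ to $\{0,1\}$, obtaining $P_v$. This gives a nearest projection, so $\|S-\bigoplus_{s,x}P_{v(s)}\|_F\le C\delta$. The last inequality in (8) now yields $\nu\omega(P)\le C\delta^2$. ∎

### C.3 Reduction to two matrices

We work with the undivided matrices (4), and absorb the factor $I_m$ into all matrices and spaces. Thus $H_a$ has dimension $2\nu$ for $a\ge1$, and there are $r\nu$ free planes.

Any commuting Hermitian pair $(A',B')$ has a common eigenbasis $W$, which can be chosen real if the pair is real. This basis satisfies
$$\operatorname{off}(W)\le\|A-A'\|_F^2+\|B-B'\|_F^2.\tag{9}$$
Take $A'=A$, and let $B'$ be $\beta I$ on the scalar part and zero elsewhere. This shows that
$$\min_W\operatorname{off}(W)\le O_0:=\|B\|_F^2-r'\beta^2\nu .$$

**Lemma 3.** *There are absolute constants $L_0,C_0$ such that the following hold for $L\ge L_0$, all $m,r,r'$, and $0\le\beta\le1$.*

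*(a) Every unitary $W$ satisfies*
$$\operatorname{off}(W)\ge O_0-2L^{-2}(\nu-\min\mathcal E)-C_0\nu L^{-3}.$$

*(b) For any real projections $T_1,\dots,T_8$, there is a real orthonormal basis of $H_1\oplus\dots\oplus H_8$ with the following property. Complete it with any orthonormal basis of each free plane and the standard basis of the scalar part. Then*
$$\operatorname{off}(W)\le O_0-2L^{-2}(\nu-\mathcal E(T))+C_0\nu L^{-3}.$$

It is essential that the error term does not depend on $r$ or $r'$.

*Proof.* **Step 1: the quadratic form.** Let $\hat B$ be Hermitian and block diagonal. Suppose that for $a\ge1$ its blocks are $\hat B_a=\sigma_z\otimes T_a+\sigma_x\otimes T_a'$, where
$$0\preceq T_a\preceq I,\qquad\|T_a\|_F^2+\|T_a'\|_F^2\le\operatorname{tr}T_a.\tag{10}$$
Write $X=X_{ab}$. In the cases $\epsilon_{ab}=1$ and $\epsilon_{ab}=-1$ respectively, $\hat B_aK_{ab}-K_{ab}\hat B_b$ equals
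$$E_{12}\otimes(T_aX+XT_b)+E_{22}\otimes T_a'X-E_{11}\otimes XT_b',$$
$$E_{11}\otimes(T_aX-XT_b)+E_{21}\otimes T_a'X-E_{12}\otimes XT_b'.$$
By (10), its squared Frobenius norm is at most
$$\operatorname{tr}T_a+\operatorname{tr}T_b+2\epsilon_{ab}\operatorname{tr}(T_aXT_bX^\top).$$
Each edge contributes two blocks to $[\hat B,K]$, and $\operatorname{tr}(G\hat B)=2\sum_ag_a\operatorname{tr}T_a$. From (3) and the definition of $g_a$,
$$\|[\hat B,K]\|_F^2+2\operatorname{tr}(G\hat B)\le2\nu-2\mathcal E(T).\tag{11}$$
Equality holds when the $T_a$ are projections and $T_a'=0$.

**Step 2: an identity for the loss.** To prove (a), let $W$ minimise $\operatorname{off}$ over unitary matrices. Put $A'=W^*\operatorname{diag}(WAW^*)W$, and define $B'$ in the same way. These matrices commute, equality holds in (9), and $\|B'\|\le\|B\|\le C$.

Set $Y=A'-LD$ and $N=Y+iB'$. Commutation reads
$$L[D,B']=[B',Y].\tag{12}$$
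We use subscripts $\mathrm d$ and $\mathrm o$ for the block-diagonal and block-off-diagonal parts with respect to $H_0,\dots,H_8$, now complexified. By (12), the diagonal blocks of $N^*N-NN^*=2i[Y,B']$ vanish. Hence
$$|Nx|=|N^*x|\qquad\text{for }x\in H_a,\ 0\le a\le8.\tag{13}$$

The vectors $e_+=(1,i)^\top/\sqrt2$ and $e_-=(i,1)^\top/\sqrt2$ are orthonormal, and $\sigma_x+i\sigma_z=2e_-e_+^*$. Define $Q_-=e_-e_-^*\otimes I$ and $V_1=e_-e_+^*\otimes I$ off the scalar part, and let both vanish on it. Put $Q_+=I-Q_-$. Let $V_0$ be $i\beta I$ on the scalar part and zero elsewhere, and put $V=V_0+V_1$. Then
$$A_0+iB_0=V_0+2V_1,\qquad\|V\|\le1.$$

Write $X_{+-}=Q_+XQ_-$, and similarly for the other blocks. Define the seminorm
$$|X|_\star^2=\|X_{++}\|_F^2+\|X_{--}\|_F^2+2\|X_{-+}\|_F^2.$$
It agrees with $\|X\|_F$ on Hermitian matrices and satisfies $|X|_\star^2=|X_{\mathrm d}|_\star^2+|X_{\mathrm o}|_\star^2$. Put $\tau=|N-V|_\star$. Since $V$ is block diagonal,
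$$\tau\ge|Y_{\mathrm o}+iB'_{\mathrm o}|_\star\ge\big|\,\|Y_{\mathrm o}\|_F-\|B'_{\mathrm o}\|_F\big|.\tag{14}$$

Sum the squares of (13) over orthonormal bases of the spaces $Q_+H_a$. This gives $\|N_{+-}\|_F=\|N_{-+}\|_F$. The parallelogram law then yields
$$\|N-A_0-iB_0\|_F^2=\tau^2+2\|V_1\|_F^2.$$
Now $2\|V_1\|_F^2=\|B_0\|_F^2-r'\beta^2\nu$. Expanding the remaining terms of $B$ in (9) gives
$$\operatorname{off}(W)-O_0=\tau^2-2\operatorname{tr}([D,K]B'_{\mathrm o})-2L^{-2}\operatorname{tr}(GB').\tag{15}$$

**Step 3: the diagonal blocks.** The seminorm does not control $N_{+-}$, so we use (13) again. Write $N=V+N_{+-}+N'$, where $\|N'\|_F\le\tau$. Let $Q_{a\pm}$ project onto $Q_\pm H_a$, and put $N_a=Q_{a+}NQ_{a-}$. For $x\in Q_+H_a$,
$$|N_a^*x|\le|N^*x|=|Nx|=|(V+N')x|.$$
Hence $N_a^*=S_a(V+N')Q_{a+}$ for a contraction $S_a$ with range in $Q_-H_a$. The matrix $Z_a=(S_aVQ_{a+})^*$ is a contraction from $Q_-H_a$ to $Q_+H_a$, and
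$$\sum_a\|N_a-Z_a\|_F^2\le\sum_a\|N'Q_{a+}\|_F^2\le\tau^2.$$

Write $V+\sum_aZ_a=\hat Y+i\hat B$, with $\hat Y$ and $\hat B$ Hermitian. Both are block diagonal, and
$$\|\hat Y\|,\|\hat B\|\le2,\qquad\|Y_{\mathrm d}-\hat Y\|_F,\ \|B'_{\mathrm d}-\hat B\|_F\le2\tau.\tag{16}$$

For $a\ge1$, write $Z_a=e_+e_-^*\otimes(Z'+iZ'')$ with $Z',Z''$ Hermitian. Then $\hat B_a$ has the form in Step 1, with $T_a=(I-Z')/2$ and $T_a'=Z''/2$. Since $Z'+iZ''$ is a contraction, we have $0\preceq T_a\preceq I$ and
$$\|T_a\|_F^2+\|T_a'\|_F^2=\tfrac14\big(\nu-2\operatorname{tr}Z'+\|Z'+iZ''\|_F^2\big)\le\operatorname{tr}T_a.$$
So (10) and (11) hold.

**Step 4: the off-diagonal blocks.** The off-diagonal part of (12) is
$$L[D,B'_{\mathrm o}]=[B',Y_{\mathrm o}]_{\mathrm o}+[B'_{\mathrm o},\hat Y]+[B'_{\mathrm o},Y_{\mathrm d}-\hat Y].$$
The left side has Frobenius norm at least $L\|B'_{\mathrm o}\|_F$. We have $\|B'_{\mathrm o}\|\le2\|B'\|\le C$. By (14) and (16), the right side has Frobenius norm at most $C(\tau+\|B'_{\mathrm o}\|_F)$. For $L\ge L_0$, it follows that $\|B'_{\mathrm o}\|_F\le C\tau/L$.

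The matrices $K$, $[D,K]$ and $G$ have bounded operator norm and rank at most $16\nu$. Since $\operatorname{off}(W)\le O_0$, identity (15) gives
$$\tau^2\le C\sqrt\nu\,\tau/L+C\nu/L^2.$$
Therefore
$$\tau,\ \ \|Y_{\mathrm o}\|_F,\ \ \|B'-\hat B\|_F\le C\sqrt\nu/L,\qquad\|B'_{\mathrm o}\|_F\le C\sqrt\nu/L^2.\tag{17}$$

**Step 5: the lower bound.** By (12) and cyclicity of the trace,
$$L\operatorname{tr}([D,K]B'_{\mathrm o})=\operatorname{tr}(Y[B',K])=\operatorname{tr}(Y_{\mathrm o}[B',K])+\operatorname{tr}(Y_{\mathrm d}[B'_{\mathrm o},K]).$$
Split $Y_{\mathrm d}=\hat Y+(Y_{\mathrm d}-\hat Y)$. The last term is then at most
$$4\|K\|_F\|B'_{\mathrm o}\|_F+4\tau\|K\|\,\|B'_{\mathrm o}\|_F=O(\nu L^{-2})$$
in absolute value. By (17), the first term is $\operatorname{tr}(Y_{\mathrm o}[\hat B,K])+O(\nu L^{-2})$.

From (14) and (17) we also have
$$\tau^2\ge\|Y_{\mathrm o}\|_F^2-C\nu L^{-3},\qquad\operatorname{tr}(GB')=\operatorname{tr}(G\hat B)+O(\nu L^{-1}).$$
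Substitute these estimates into (15) and complete the square:
$$\begin{aligned}\operatorname{off}(W)-O_0&\ge\|Y_{\mathrm o}\|_F^2-2L^{-1}\operatorname{tr}(Y_{\mathrm o}[\hat B,K])-2L^{-2}\operatorname{tr}(G\hat B)-C\nu L^{-3}\\&\ge-L^{-2}\big\{\|[\hat B,K]\|_F^2+2\operatorname{tr}(G\hat B)\big\}-C\nu L^{-3}.\end{aligned}$$
Together with (11), this proves (a).

**Step 6: the upper bound.** Restrict all matrices to $H_1\oplus\dots\oplus H_8$, which is invariant under $A$ and $B$. Put
$$\hat Y=\bigoplus_a\sigma_x\otimes(I-T_a),\qquad\hat B=\bigoplus_a\sigma_z\otimes T_a,\qquad S=[\hat B,K].$$
The matrices $D$, $\hat Y$ and $\hat B$ commute, and $S$ is symmetric with zero diagonal blocks. Define $\Omega_{ab}=S_{ab}/(b-a)$ for $a\ne b$, and $\Omega_{aa}=0$. Then $\Omega$ is real and antisymmetric, $\|\Omega\|\le C$, and $[\Omega,D]=S$.

Conjugating $(LD+\hat Y,\hat B)$ by $\exp(L^{-2}\Omega)$ gives a commuting real symmetric pair. In operator norm,
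$$A'=LD+\hat Y+L^{-1}S+L^{-2}[\Omega,\hat Y]+O(L^{-3}),\qquad B'=\hat B+L^{-2}[\Omega,\hat B]+O(L^{-4}).$$
The two commutators have zero diagonal blocks. Hence
$$\|A-A'\|_F^2=2\sum_a\operatorname{tr}T_a+L^{-2}\|S\|_F^2+O(\nu L^{-3}),$$
$$\|B-B'\|_F^2=\|B\|_F^2-2\sum_a\operatorname{tr}T_a-2L^{-2}\big\{\operatorname{tr}(G\hat B)+\operatorname{tr}([D,K][\Omega,\hat B])\big\}+O(\nu L^{-4}).$$
Because $D$ commutes with $\hat B$,
$$\operatorname{tr}([D,K][\Omega,\hat B])=\operatorname{tr}(K[[\Omega,D],\hat B])=\operatorname{tr}(S[\hat B,K])=\|S\|_F^2.$$
By the equality case of (11), the two squared distances sum to
$$\|B\|_F^2-2L^{-2}(\nu-\mathcal E(T))+O(\nu L^{-3}).$$

It remains to include $H_0$. In a free plane, a basis at angle $\phi$ gives the vectors $u_i=\pm(\sin2\phi,\cos2\phi)^\top$. Its contribution to $\operatorname{off}(W)$ is $2=\|\sigma_z\|_F^2$, whatever the angle. The scalar part contributes zero. Adding these terms and using (9) proves (b). ∎

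### C.4 Completion of the proofs

**The gap.** Lemmas 1 and 2 provide an absolute rational constant $\varepsilon_1>0$ with two properties. If the machine does not halt, then $\min\mathcal E\ge\varepsilon_1\nu$ for every $m$. If it halts, then for some $m$ there are real projections with $\mathcal E(T)\le\varepsilon_1\nu/4$.

Fix an integer $L\ge\max(L_0,2C_0/\varepsilon_1)$, large enough for the choice of $r'$ and $\beta$ in Section 4.3. Put $\chi=408L^2+16$, and fix an even $r>0$ with $\chi/(\chi+2r)\le\eta$. These choices do not depend on the machine. Thus (4) is computable from the machine and has entries in a fixed finite set.

We have $\Lambda=(\chi+2r)\nu$. The rational number $o=O_0/\nu-2L^{-2}$ depends on neither the machine nor $m$. Lemma 3 gives
$$\begin{aligned}\operatorname{off}(W)/\nu&\ge o+\tfrac32\varepsilon_1L^{-2}&&\text{for all $m$ and all unitary $W$, if the machine does not halt,}\\\operatorname{off}(W)/\nu&\le o+\varepsilon_1L^{-2}&&\text{for the orthogonal $W$ of Lemma 3(b), if it halts.}\end{aligned}\tag{18}$$
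In view of (5), define
$$\kappa_-=2-\frac{o+\frac32\varepsilon_1L^{-2}}{\chi+2r},\qquad\kappa_+=2-\frac{o+\varepsilon_1L^{-2}}{\chi+2r}.$$
Part 2 of Theorem 3 follows.

**Dividing the information.** Suppose that the machine halts, and take $W$ from Lemma 3(b). Then $\operatorname{tr}R(W)\ge\kappa_+$, and this trace does not depend on the angles in the free planes. We can write
$$\Lambda R(W)=F+2\sum_{j=1}^{r\nu}v_jv_j^\top,$$
where the $v_j\in\mathbb R^2$ are arbitrary unit vectors, one for each free plane, and $F$ collects the other coordinates. On those coordinates the Gram matrix of $A$ and $B$ is $\chi\nu I$. Hence $F\preceq\chi\nu I\preceq\eta\Lambda I$.

Let $\lambda_1,\lambda_2\ge\eta$ have sum at most $\kappa_+$. Increase $\lambda_1$ until the sum equals $\operatorname{tr}R(W)$. Then $\Lambda\operatorname{diag}(\lambda_1,\lambda_2)-F$ is positive semidefinite with trace $2r\nu$. It therefore equals
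$$2r\nu\,(\cos^2\phi\;ee^\top+\sin^2\phi\;e'e'^\top)$$
for some angle $\phi$ and orthonormal vectors $e,e'$. Take $v_j=e\cos\phi+e'\sin\phi$ in half of the free planes and $v_j=e\cos\phi-e'\sin\phi$ in the rest. This gives $R(W)=\operatorname{diag}(\lambda_1,\lambda_2)$ and proves part 1. ∎

**Proof of Corollary 2.** In both the orthogonal and the unitary case, $\min_W\operatorname{off}(W)$ is subadditive in $m$. The limit therefore exists and equals the infimum over $m$. The ratio $km/\nu=16+2r+r'$ is fixed, as is the divisor applied to (4). So (18) separates halting from non-halting machines by an absolute constant. ∎
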